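# Instance-Optimal Byzantine-Robust Decentralized Stochastic Optimization over Every Static or Time-Varying Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best error guarantee in Byzantine-robust decentralized stochastic optimization, separately for every network and every collection of smooth, strongly convex local costs. A convex program over the cuts of the network gives a lower bound for all protocols, even those that know the instance. We match it by applying a total variation (TV) penalty to probability distributions over descriptions of the instance. Suppose that some protocol has error at most $\epsilon+D\delta$ whenever the Byzantine agents hold $\delta$ edges per regular agent. Then our lifted method has error at most $3\epsilon+7D\delta$, plus an arbitrarily small term. The constants do not depend on the network, the dimension or the condition number, and the network may vary in any way for which edge frequencies exist. The same iteration determines the minimax error of every finite estimation task, up to constant factors in the error and the attack budget. Its state is at least exponentially large. For the practical Euclidean TV method at a fixed condition number, we prove that the loss against the best protocol is $\Theta(\log n)$ in the worst case, where $n$ is the number of agents.

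**Keywords:** Decentralized stochastic optimization, Byzantine attacks, total variation, instance optimality, time-varying networks

## 1. Introduction

In decentralized stochastic optimization, agents minimize the sum of their private costs by exchanging messages with their neighbors. A Byzantine agent [2] may send arbitrary messages. When the local data differ, a regular agent cannot tell a lying neighbor from a neighbor with unusual data, so some error is unavoidable. The amount depends on the network and on how the data are placed in it. This paper determines that amount.

Peng, Li and Ling [1], building on [3, 4], replace the consensus constraint by a TV penalty. Their method needs no mixing matrix and no bound on the number of Byzantine agents. Its error bound grows with the dimension and the penalty parameter, and the bias caused by a small parameter is left unquantified. For scalar models, exactness of the penalty is characterized by cuts in [3]. The later work [5] proves a lower bound for subgradient methods applied to the penalized problem, and asks for one for the original problem under unrestricted heterogeneity.

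Clipping and screening methods [6, 7, 8] have guarantees in terms of a spectral gap and the largest Byzantine weight around a regular agent. The breakdown point in [8] is within a factor two of optimal over all graphs with a given algebraic connectivity. As its authors note, this does not decide what is possible on a particular graph. Protocols that relay messages protect almost all agents on expanders and on specially designed networks [9, 10, 11].

More is known when there is a central server. Matching worst-case bounds under bounded heterogeneity are given in [12]. Liu, Gupta and Vaidya [13] characterize the achievable error for a known number of faults within a factor two, using a redundancy condition and an exhaustive search. Their result is the closest in spirit to ours. It relies on the server having one consistent view of all agents, which a general network cannot provide.

For time-varying networks, [1] assumes only that the graphs have limiting frequencies, but its bound contains a term that persists without any attack. This term is absent in [14], where the graphs are independent and identically distributed.

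We develop a *lifted* TV method, in which neighbors compare probability distributions over descriptions of the whole instance (Section 2). We then prove three results, for static and time-varying networks alike (Section 3).

* On every instance, the lifted method matches the guarantee of every protocol up to absolute constants (Theorems 1 and 3). In particular, this gives a tight lower bound of the kind requested in [5].
* For any finite task, the lifted method reduces arbitrary attacks to attacks that cut the network and show each part a consistent false world (Theorem 4). Such attacks are a classical source of impossibility proofs [15]. The theorem shows that, up to constants, they are the only obstruction on any network.
* The ordinary TV method with the Euclidean norm, whose analysis is left as future work in [1], is within $O(\kappa\log n)$ of every protocol, where $\kappa$ is the condition number. The logarithm is necessary for that method (Theorem 5).

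The first two results are information-theoretic and do not give efficient algorithms. The lifting is the uniform-labeling relaxation of Kleinberg and Tardos [16], and its analysis resembles the exchange argument of [17]. Our contribution is to use it, with entire instances as labels, against Byzantine attacks. Section 4 gives examples, and the appendices contain the proofs.

## 2. Problem Statement and Algorithm Development

### 2.1. Static Network Case

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Put $a_{ij}=a_{ji}=1$ if $i$ and $j$ are neighbors, and $a_{ij}=0$ otherwise. Let $\mathcal N_i$ be the set of neighbors of $i$. For $S\subseteq\mathcal V$, write $a(\partial S)=\sum_{i\in S,\,j\notin S}a_{ij}$. A nonempty set is *connected* if its internal edges of positive weight connect it. Sums over edges count each unordered pair once, and $\|\cdot\|$ is the Euclidean norm.

Agent $i$ has a cost $f_i(x)=\mathbb E[F(x,\xi_i)]$ on $\mathbb R^p$, which includes any regularizer. We call $I=(a,f_1,\dots,f_n)$ an *instance*, and define

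$$\tilde x_S^*=\arg\min_x\sum_{i\in S}f_i(x).$$

An unknown set $\mathcal R$ of agents is regular, and its goal is $\tilde x^*_{\mathcal R}$. The other agents are Byzantine. They see the whole execution so far and may send different messages to different neighbors. Edges attached to them are *unreliable*. In Theorems 2 and 4, the attacker may also make edges between regular agents unreliable. Let $\mathcal E_R$ be the set of remaining edges. The *weight* of the attack is

$$\beta=\sum_{i\in\mathcal R}\ \sum_{j:\,(i,j)\text{ unreliable}}a_{ij}.$$

If only agents are corrupted, then $\beta=a(\partial\mathcal R)$.

A *protocol* is any rule, possibly randomized, by which agents compute messages and estimates $x_i^k$ from their histories. It is **$(\epsilon,D)$-robust on $I$** if, for every connected $\mathcal R$ and every behavior of the other agents,

$$\limsup_{k\to\infty}\mathrm{Err}_k\le\epsilon+D\frac{\beta}{|\mathcal R|},\qquad\text{where}\quad \mathrm{Err}_k=\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\mathbb E\|x_i^k-\tilde x^*_{\mathcal R}\|.\tag{1}$$

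Thus $\epsilon$ bounds the error without an attack, and $D$ bounds the additional total error per Byzantine edge. As in [1], the regular agents are connected and the number of Byzantine agents is unrestricted.

Let $x^k_{j\to i}$ be the message that $i$ receives from $j$. Put $u(y)=y/\|y\|$ and $u(0)=0$. The Euclidean version of the method of [1] is

$$x_i^{k+1}=x_i^k-\alpha^k\Big(\nabla F(x_i^k,\xi_i^k)+\lambda\sum_{j\in\mathcal N_i}u(x_i^k-x^k_{j\to i})\Big).\tag{2}$$

We now move the penalty to a different space. Let $\mathcal H$ be a finite set of $M\ge2$ *scenarios*, each describing the whole instance. Agent $i$ holds a nonempty list $\mathcal H_i\subseteq\mathcal H$ of acceptable scenarios. It also has a cost vector $c_i\in[0,c_{\max}]^{\mathcal H}$, for which it computes estimates $c_i^k$ in the same range. Its variable $q_i$ is a probability distribution on $\mathcal H_i$. The lifted problem is

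$$\min_{q}\ \sum_{i\in\mathcal R}\langle c_i,q_i\rangle+\lambda\,\mathrm{TV}(q),\qquad \mathrm{TV}(q)=\sum_{(i,j)\in\mathcal E_R}a_{ij}\|q_i-q_j\|_1.$$

The simplex has $\ell_1$ diameter two, which limits the harm of a forged message. Moreover, $\mathrm{TV}(q)$ is an integral of cuts, whatever the geometry of the models. Algorithm 1 solves the lifted problem by exponentiated subgradient steps. The sign is taken elementwise, with $\operatorname{sign}(0)=0$.

> **Algorithm 1** (Lifted TV method)
>
> **Input:** a penalty $\lambda>0$ and a temperature $T>0$.
>
> For $k=1,2,\dots$, every regular agent $i$ does the following.
> 1. Set $q_i^k(h)\propto\exp\big(-\frac1{Tk}\sum_{t<k}g_i^t(h)\big)$ for $h\in\mathcal H_i$, and $q_i^k(h)=0$ otherwise.
> 2. Broadcast $q_i^k$, and receive $q^k_{j\to i}$ from each $j\in\mathcal N_i$.
> 3. Set $g_i^k=c_i^k+\lambda\sum_{j\in\mathcal N_i}\operatorname{sign}(q_i^k-q^k_{j\to i})$.
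> 4. Record the average $\bar q_i^k=\frac1k\sum_{t\le k}q_i^t$.

### 2.2. Time-Varying Network Case

Let $\zeta_{ij}^k=\zeta_{ji}^k\in\{0,1\}$ indicate whether the edge $(i,j)$ is present at time $k$. We regard this sequence as fixed. A random sequence independent of the samples is covered by conditioning.

**Assumption 1 (Edge Frequencies).** The limits $a_{ij}=\lim_{K\to\infty}\frac1K\sum_{k\le K}\zeta_{ij}^k$ exist.

The weights $a_{ij}\in[0,1]$ form the average network of [1]. Cuts, connectivity and $\beta$ now refer to these weights. In (2) and Algorithm 1, $\mathcal N_i$ becomes the current set of neighbors. Define

$$\Delta_k=\max_{i,j}\Big|\sum_{t\le k}(\zeta_{ij}^t-a_{ij})\Big|.$$

Assumption 1 says that $\Delta_k=o(k)$. A static network has $\Delta_k=0$.

## 3. Performance Analysis

Theorems 1, 3 and 5 are stated under the following assumptions. Theorems 2 and 4 do not need them.

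**Assumption 2 (Local Costs).** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le G_0$. We write $\kappa=L/\mu$.

**Assumption 3 (Stochastic Gradients).** Conditionally on the past, the stochastic gradients are unbiased and have uniformly bounded variance.

### 3.1. Performance Analysis over Static Network

For $D>0$, define the *cut benchmark*

$$\epsilon_D^*(I)=\min_{z_1,\dots,z_n\in\mathbb R^p}\ \max_{S\text{ connected}}\ \frac1{|S|}\Big(\sum_{i\in S}\|z_i-\tilde x_S^*\|-D\,a(\partial S)\Big).\tag{3}$$

The singletons make the objective coercive, so the minimum exists. Taking $S$ to be a component of the network shows that it is nonnegative.

**Theorem 1.** *If a protocol is $(\epsilon,D)$-robust on $I$, then $\epsilon\ge\epsilon^*_D(I)$. This holds even if the protocol knows $I$ and has unlimited communication and computation.*

The next theorem bounds the disagreement that an attack can cause in the lifted space. It holds along every execution.

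**Theorem 2.** *Let $G=c_{\max}+\lambda n$, and let $h^*$ belong to $\mathcal H_i$ for every $i\in\mathcal R$. Under any attack of weight $\beta$, Algorithm 1 satisfies*

$$\sum_{i\in\mathcal R}\langle c_i,\bar q_i^K\rangle+\lambda\,\mathrm{TV}(\bar q^K)\le\sum_{i\in\mathcal R}c_i(h^*)+2\lambda\beta+\rho_K,\tag{4}$$

*where*

$$\rho_K=nT\ln M+\frac{nG^2(1+\ln K)}{2TK}+\frac2K\sum_{k\le K}\sum_{i\in\mathcal R}\|c_i^k-c_i\|_\infty.$$

For stochastic optimization, we let $\mathcal H$ be a fine net of instances, and attach to each $h$ a minimizer $z^h$ of (3). The cost $c_i(h)$ is the benchmark value of $h$ plus its mismatch with what agent $i$ observes. The model of agent $i$ is

$$x_i^k=\sum_h\bar q_i^k(h)\,z_i^h.\tag{5}$$

Appendix C gives the details. Our main theorem follows.

**Theorem 3.** *Fix $D,\eta>0$. The scenarios, the cost estimators and $T$ can be chosen, depending only on $n,p,\mu,L,G_0,D,\eta$, so that Algorithm 1 with $\lambda=2D$ and output (5) is*

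$$\big(3\epsilon_D^*(I)+6\eta,\ 7D\big)\text{-robust on every instance }I.$$

*An agent uses only its own index, its own samples, and the indices and messages of its neighbors.*

Together, Theorems 1 and 3 show that one family of methods, indexed by $D$, follows the optimal trade-off on all instances at once. The lower bound uses only Byzantine agents that obey the protocol. Arbitrary lies therefore cost only a constant factor more than this passive behavior.

The criterion (1) concerns attacks of unknown size. We next treat a known budget and an arbitrary task. Agent $i$ holds an input $h_i$, such as a finite data set, and $h=(h_1,\dots,h_n)$ lies in a known finite set $\mathcal H$. The regular set ranges over any fixed family of nonempty sets that includes $\mathcal V$. The target is an arbitrary point $t_{\mathcal R}(h)\in\mathbb R^p$, for example a minimizer of a nonconvex empirical risk. Protocols now terminate and may use private coins. Let $\mathcal M(\beta)$ be the minimax expected mean distance of the regular outputs to the target, under attacks of weight at most $\beta$.

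A *split* of $(h,\mathcal R)$ assigns to each $i\in\mathcal R$ a scenario $h^i\in\mathcal H$ with $h^i_i=h_i$. It divides $\mathcal R$ into classes $S$ of agents with equal scenarios, and its weight is $\sum_Sa(\partial S)$. In the associated *split attack*, the attacker controls the edges leaving each class. To that class it plays a simulated copy of the rest of the network, running on the scenario of the class. Define

$$\mathcal S(\beta)=\min_{z:\,\mathcal H\to(\mathbb R^p)^n}\ \max\ \frac1{|\mathcal R|}\sum_{i\in\mathcal R}\|z_i(h^i)-t_{\mathcal R}(h)\|,\tag{6}$$

where the maximum is over $h$, $\mathcal R$ and splits of weight at most $\beta$. This convex program makes no reference to messages or rounds.

**Theorem 4.** *Run Algorithm 1 with $\lambda=1$, zero costs, and $\mathcal H_i$ equal to the set of scenarios that agree with the input of $i$.*

*(i) Let $\mathcal A$ be any protocol. Let agent $i$ draw a scenario from $\bar q_i^K$ and return its output in a simulated attack-free run of $\mathcal A$ on that scenario. For every attack of weight $\beta$ on this method, there is a random split attack on $\mathcal A$, of expected weight at most $5\beta+2\rho_K$, that gives each regular agent the same output distribution.*

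*(ii) For every network, every task and every $\beta>0$,*

$$\mathcal S(\beta)\le\mathcal M(\beta)\le4\,\mathcal S(21\beta).$$

*The upper bound is attained by Algorithm 1 followed by a local geometric median.*

Here $T=\eta/(2n\ln M)$ gives $\rho_K\le\eta$ after $\tilde O(n^4\eta^{-2}\ln M)$ rounds. Each message, however, has $M$ entries. The next theorem gives the price of avoiding the lifting.

**Theorem 5.** *(i) Run (2) with $\lambda=4LD\ln(n+1)$ and $\alpha^k=\frac2{\mu(k+1)}$ for $k\ge1$. For every instance, connected $\mathcal R$ and attack,*

$$\mathrm{Err}_{K+1}\le7\kappa\,\epsilon_D^*(I)+14\kappa\ln(n+1)\,D\frac\beta{|\mathcal R|}+\frac C{\sqrt K},$$

*where $C$ is independent of $K$ and of the attack.*

*(ii) For infinitely many $n$, there is an instance with $L=\mu=1$, exact gradients and $\epsilon_1^*(I)=0$ that has the following property. For every $\lambda\ge0$ and all positive step sizes with $\alpha^k\to0$ and $\sum_k\alpha^k=\infty$, some connected $\mathcal R$ and some attack with $\beta>0$ force (2) to have*

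$$\liminf_{k\to\infty}\mathrm{Err}_k\ge\frac{\log_2n}{72}\cdot\frac\beta{|\mathcal R|}.$$

### 3.2. Performance Analysis over Time-Varying Network

**Theorem 6.** *Under Assumption 1, Theorems 1–4 and 5(i) hold for the average network, with two changes. The remainder $\rho_K$ increases by*

$$\frac{2\lambda n^2}K\Big(\Delta_K+\frac GT\sum_{k<K}\frac{\Delta_k}{k+1}\Big),\tag{7}$$

*and $C/\sqrt K$ becomes $C\sqrt{(1+\max_{k\le K}\Delta_k)/K}$. Both quantities tend to zero.*

Thus the optimal error depends on a time-varying network only through its edge frequencies, up to the constants above. No independence across time and no fixed bound on the interval between contacts is required.

## 4. Examples

The examples are analytical. We report no numerical experiments.

### 4.1. Examples over Static Network

Suppose that the network is connected. A zero value in (3) forces $z_i=\tilde x^*_{\mathcal V}$ for all $i$. Hence $\epsilon_D^*=0$ exactly when

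$$D\ge D^*:=\max_{S\ne\mathcal V\text{ connected}}\frac{|S|\,\|\tilde x_S^*-\tilde x^*_{\mathcal V}\|}{a(\partial S)}.$$

Every protocol that is exact without attacks suffers total error at least $D^*$ per Byzantine edge for some $\mathcal R$. The lifted method achieves $7D^*$, to any prescribed accuracy.

Consider an even ring with costs $\frac12\|x\pm v\|^2$. If the signs alternate, then $D^*=\|v\|/2$. If each sign occupies one half of the ring, then $D^*=n\|v\|/4$. The two instances have the same graph and the same heterogeneity, so no bound based on those two features can be tight for both.

Next, suppose that $a(\partial S)\ge\phi\min\{|S|,n-|S|\}$ for all $S$, and that $\|\nabla f_i(\tilde x^*_{\mathcal V})\|\le\varsigma$ for all $i$. These gradients sum to zero, so strong convexity gives $D^*\le\varsigma/(\mu\phi)$. With maximum degree $d$ and $b$ Byzantine agents, Theorem 3 gives error at most

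$$\frac{7\varsigma d}{\mu\phi}\cdot\frac b{n-b}+6\eta.$$

This holds even if some regular agents have mostly Byzantine neighbors.

### 4.2. Examples over Time-Varying Network

Activate each edge of a static graph independently with probability $p_0$ in every round. Almost surely, all cuts and all attack weights are multiplied by $p_0$. Replacing $D$ by $D/p_0$ leaves both (3) and $D\beta$ unchanged. The limiting guarantee is therefore independent of $p_0$ when the penalty scales as $1/p_0$. This is consistent with the experiments of [1], where halving the activation probability and doubling the penalty gave nearly the same accuracy.

## 5. Conclusion

The cuts of the average network determine the optimal Byzantine error up to absolute constants. A TV penalty on distributions over scenarios attains this error, while the Euclidean TV penalty on models loses a logarithm in the worst case. We do not know the best constants, or whether a constant ratio can be attained in polynomial time.

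## Appendix A. Proof of Theorem 1

Except for Theorem 5(ii), all proofs are written under Assumption 1, which includes the static case.

**Proof.** Let all agents follow the protocol with their own costs. This single execution is admissible for every connected regular set $S$. Applying (1) to singletons shows that the vectors $\mathbb Ex_i^k$ are bounded for large $k$. Pass to a subsequence along which they converge to points $z_i$. Jensen's inequality and (1) give

$$\sum_{i\in S}\|z_i-\tilde x_S^*\|\le\epsilon|S|+Da(\partial S)$$

for every connected $S$. Hence $\epsilon_D^*(I)\le\epsilon$. ∎

## Appendix B. Proof of Theorem 2

**Proof. Step 1.** We first derive the usual regret bound for exponential weights [18]. Fix a regular agent $i$, and note that $\|g_i^k\|_\infty\le G$. Put $s_k=1/(Tk)$ and

$$\Phi_k(s)=-\frac1s\ln\Big(\frac1{|\mathcal H_i|}\sum_{h\in\mathcal H_i}e^{-s\sum_{t\le k}g_i^t(h)}\Big).$$

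Then $\Phi_0=0$, and $\Phi_k$ is nonincreasing in $s$ by the power mean inequality. Hoeffding's lemma gives

$$\langle g_i^k,q_i^k\rangle\le\Phi_k(s_k)-\Phi_{k-1}(s_k)+s_kG^2/2.$$

Since $\Phi_{k-1}(s_k)\ge\Phi_{k-1}(s_{k-1})$ for $k\ge2$, these bounds telescope. Also $\Phi_K(s_K)\le\sum_{k\le K}g_i^k(h^*)+TK\ln M$. Writing $q^*$ for the point mass at $h^*$, we obtain

$$\sum_{k\le K}\langle g_i^k,q_i^k-q^*\rangle\le TK\ln M+\frac{G^2(1+\ln K)}{2T}.\tag{8}$$

**Step 2.** Sum (8) over $i\in\mathcal R$. At time $k$, the left side has three kinds of terms.

* The two ends of an active reliable edge use opposite signs. The terms in $q^*$ cancel, and the edge contributes $\lambda d_{ij}^k$, where $d_{ij}^k=\|q_i^k-q_j^k\|_1$.
* A message on an unreliable edge contributes at least $-\lambda\|q_i^k-q^*\|_1\ge-2\lambda$.
* The cost of agent $i$ contributes at least $\langle c_i,q_i^k\rangle-c_i(h^*)-2\|c_i^k-c_i\|_\infty$.

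If the network is static, dividing by $K$ and using convexity of $\mathrm{TV}$ proves (4).

**Step 3.** In the time-varying case, we must first replace $\zeta_{ij}^k$ by $a_{ij}$. The vector $\frac1{Tk}\sum_{t<k}g_i^t$ changes by at most $\frac{2G}{T(k+1)}$ in $\ell_\infty$ from time $k$ to time $k+1$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in a direction $w$ has norm $\mathbb E_q|w-\mathbb E_qw|\le\|w\|_\infty$. Therefore $|d_{ij}^{k+1}-d_{ij}^k|\le\frac{4G}{T(k+1)}$. Summation by parts gives

$$\Big|\sum_{k\le K}(\zeta_{ij}^k-a_{ij})d_{ij}^k\Big|\le2\Delta_K+\frac{4G}T\sum_{k<K}\frac{\Delta_k}{k+1}.$$

On an unreliable edge, the same replacement changes the lower bound of Step 2 by at most $4\lambda\Delta_K$. There are at most $n^2/2$ edges. Dividing by $K$ gives (4) with the additional term (7). ∎

## Appendix C. Proof of Theorem 3

**Proof. Step 1.** We construct the scenarios. By Assumption 2, every $\tilde x_S^*$ lies in the ball of radius $G_0/\mu$ about the origin. Let $X_0$ be a finite $\frac{\mu\eta}{2L}$-net of this ball, and define

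$$m(f,f')=\frac1\mu\max_{x\in X_0}\|\nabla f(x)-\nabla f'(x)\|.$$

The tables $(\nabla f(x))_{x\in X_0}$ of costs satisfying Assumption 2 form a bounded subset of a finite-dimensional space. Hence these costs have a finite $\eta$-net $\mathcal F_0$ with respect to $m$.

Fix an integer $N\ge nD/\eta$. Let $\mathcal H$ consist of all instances $h=(a^h,f_1^h,\dots,f_n^h)$ with costs in $\mathcal F_0$ and symmetric weights in $\{0,\frac1N,\dots,1\}$. Write $\epsilon^h=\epsilon_D^*(h)$, and let $\tilde x_S^h$ minimize $\sum_{i\in S}f_i^h$. Set $\mathcal H_i=\mathcal H$, $T=\eta/(n\ln M)$, and

$$c_i(h)=\epsilon^h+m(f_i^h,f_i)+D\sum_j|a_{ij}^h-a_{ij}|.$$

These costs have an upper bound $c_{\max}$ that depends only on the listed parameters.

Agent $i$ queries stochastic gradients at the points of $X_0$ in cyclic order. It forms $c_i^k$ by substituting the sample means (initially zero) and its empirical contact frequencies into $c_i$, and truncating at $c_{\max}$. Assumptions 1 and 3 give $\mathbb E\|c_i^k-c_i\|_\infty\to0$. Consequently,

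$$\limsup_{K\to\infty}\mathbb E\rho_K\le\eta.\tag{9}$$

**Step 2.** We find a scenario that is cheap for all agents. Write $\epsilon^*=\epsilon_D^*(I)$, and let $z$ attain (3) for the true instance. For every scenario $h$ and nonempty set $S$, strong convexity and the choice of $X_0$ give

$$|S|\,\|\tilde x_S^h-\tilde x_S^*\|\le\frac1\mu\Big\|\sum_{i\in S}(\nabla f_i^h-\nabla f_i)(\tilde x_S^*)\Big\|\le\sum_{i\in S}\big(m(f_i^h,f_i)+\eta\big).\tag{10}$$

Obtain $h^*$ by replacing each $f_i$ by a nearest element of $\mathcal F_0$ and rounding each weight up to a multiple of $1/N$. Zero weights remain zero, so the connected sets are unchanged. No cut decreases, and by (10) each minimizer moves by at most $2\eta$. Using $z$ in the program (3) for $h^*$ shows that $\epsilon^{h^*}\le\epsilon^*+2\eta$. Thus

$$c_i(h^*)\le\epsilon^*+4\eta\quad\text{for all }i.\tag{11}$$

**Step 3.** We claim that every scenario $h$ and every $W\subseteq\mathcal V$ satisfy

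$$\sum_{i\in W}\|z_i^h-z_i\|\le\sum_{i\in W}\big(c_i(h)+\epsilon^*+\eta\big)+2Da(\partial W).\tag{12}$$

Let $\underline a_{ij}=\min\{a_{ij},a_{ij}^h\}$, and divide $W$ into its components $S$ with respect to $\underline a$. Each $S$ is connected for both $a$ and $a^h$. Apply the triangle inequality along $z_i^h,\ \tilde x_S^h,\ \tilde x_S^*,\ z_i$. The program (3) for $h$, the bound (10), and the program (3) for $I$ give

$$\sum_{i\in S}\|z_i^h-z_i\|\le\sum_{i\in S}\big(\epsilon^h+m(f_i^h,f_i)+\eta+\epsilon^*\big)+D\big(a^h(\partial S)+a(\partial S)\big).$$

Now $a^h+a=2\underline a+|a^h-a|$ entrywise, and $\sum_S\underline a(\partial S)=\underline a(\partial W)\le a(\partial W)$. Summing over the components proves (12).

**Step 4.** Apply (12) to the level sets $W_{h,t}=\{i\in\mathcal R:\bar q_i^K(h)>t\}$. They satisfy

$$\int_0^1\mathbf 1[i\in W_{h,t}]\,dt=\bar q_i^K(h),\qquad\sum_h\int_0^1a(\partial W_{h,t})\,dt=\mathrm{TV}(\bar q^K)+\beta.$$

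Integrate over $t$ and sum over $h$. Convexity of the norm in (5) gives

$$\sum_{i\in\mathcal R}\|x_i^K-z_i\|\le\Big[\sum_{i\in\mathcal R}\langle c_i,\bar q_i^K\rangle+2D\,\mathrm{TV}(\bar q^K)\Big]+|\mathcal R|(\epsilon^*+\eta)+2D\beta.$$

The bracket is the lifted objective with $\lambda=2D$. By (4) and (11), it is at most $|\mathcal R|(\epsilon^*+4\eta)+4D\beta+\rho_K$. Since $\mathcal R$ is connected, (3) also gives $\sum_{i\in\mathcal R}\|z_i-\tilde x^*_{\mathcal R}\|\le|\mathcal R|\epsilon^*+D\beta$. Adding these bounds,

$$\sum_{i\in\mathcal R}\|x_i^K-\tilde x^*_{\mathcal R}\|\le|\mathcal R|(3\epsilon^*+5\eta)+7D\beta+\rho_K.$$

Take expectations and apply (9). ∎

## Appendix D. Proof of Theorem 4

**Proof. Step 1.** The true input $h$ belongs to the list of every regular agent. Hence (4) gives $\mathrm{TV}(\bar q^K)\le2\beta+\rho_K$.

Fix an execution, and couple the distributions $\bar q_i^K$ by the rounding of [16]. Draw independent uniform pairs $(h',t)\in\mathcal H\times[0,1]$. Let $H^i$ be the scenario in the first pair that $i$ accepts, meaning that $t<\bar q_i^K(h')$. Then $H^i$ has distribution $\bar q_i^K$. Considering the first pair accepted by $i$ or $j$ shows that

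$$\Pr(H^i\ne H^j)\le\frac{\|\bar q_i^K-\bar q_j^K\|_1}{\sum_{h'}\max\{\bar q_i^K(h'),\bar q_j^K(h')\}}\le\|\bar q_i^K-\bar q_j^K\|_1.$$

This coupling is used only in the analysis.

Since $H^i\in\mathcal H_i$, the family $(H^i)$ is a split. Unreliable edges contribute at most $\beta$ to its weight, and a reliable edge between two classes is counted twice. Its expected weight is therefore at most

$$\beta+2\,\mathrm{TV}(\bar q^K)\le5\beta+2\rho_K.$$

**Step 2.** Under a split attack on $\mathcal A$, each class and its simulated complement perform an attack-free run on the scenario of that class. Applying this observation to the random split $(H^i)$ proves (i).

It also gives the lower bound in (ii). For a protocol with finite error, let $z_i(h)$ be the expected output of $i$ in the attack-free run on $h$. By Jensen's inequality, its error under a split attack is at least the corresponding expression in (6). Hence $\mathcal M(\beta)\ge\mathcal S(\beta)$.

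**Step 3.** Let $z$ attain $\mathcal S(21\beta)$, and choose $T$ and $K$ with $\rho_K\le\beta/8$. Agent $i$ returns a point $x_i$ minimizing $\mathbb E\|x_i-z_i(H^i)\|$, which depends only on $\bar q_i^K$.

Let $\Omega$ be the event that the split has weight at most $21\beta$. Markov's inequality gives $\Pr(\Omega)\ge3/4$. Write $t=t_{\mathcal R}(h)$. Using the triangle inequality separately on $\Omega$ and on its complement,

$$0\ge\mathbb E\big[\|x_i-z_i(H^i)\|-\|t-z_i(H^i)\|\big]\ge(2\Pr(\Omega)-1)\|x_i-t\|-2\,\mathbb E\big[\mathbf 1_\Omega\|z_i(H^i)-t\|\big].$$

Thus $\|x_i-t\|\le4\,\mathbb E[\mathbf 1_\Omega\|z_i(H^i)-t\|]$. Averaging over $\mathcal R$ and using (6) on $\Omega$ bounds the error by $4\mathcal S(21\beta)$. ∎

## Appendix E. Proof of Theorem 5

**Proof.** Steps 1–3 prove (i), and Steps 4–5 prove (ii). Put $\ell=\ln(n+1)\ge\ln3$.

**Step 1.** We first convert cut bounds into edge variables, adapting the heat-kernel entropy argument of [19]. Let $b_0\ge0$ and $b_{ij}=b_{ji}\ge0$. Suppose that vectors $v_i$ satisfy $\|\sum_{i\in S}v_i\|\le b_0|S|+b(\partial S)$ for all $S$. We claim that there are vectors $s_{ij}=-s_{ji}$ with

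$$\|s_{ij}\|\le\sqrt{12\ell}\,b_{ij},\qquad\Big\|v_i-\sum_js_{ij}\Big\|\le\sqrt8\,b_0.\tag{13}$$

By compactness, we may assume that $b_0$ and all $b_{ij}$ with $i\ne j$ are positive. By convex separation and continuity, it suffices to show that all distinct nonzero $x_1,\dots,x_n$ satisfy

$$\sum_i\langle v_i,x_i\rangle\le\sqrt{12\ell}\,X+\sqrt8\,Y,\qquad X=\sum_{i<j}b_{ij}\|x_i-x_j\|,\quad Y=b_0\sum_i\|x_i\|.\tag{14}$$

Put $\vartheta=\sqrt{2/(3\ell)}$, $\omega_{ij}=b_{ij}/\|x_i-x_j\|$ and $\omega_i=\vartheta b_0/\|x_i\|$. Define a positive definite matrix $Q$ and a probability vector $\pi$ by

$$y^\top Qy=\sum_{i<j}\omega_{ij}(y_i-y_j)^2+\sum_i\omega_iy_i^2,\qquad\pi_i=\frac{\sum_jb_{ij}\|x_i-x_j\|}{4X}+\frac{b_0\|x_i\|}{2Y}.$$

Let $\Pi=\operatorname{diag}(\pi)$, and let $y=y^m(t)$ solve $\Pi\dot y=-Qy$ with $y_i(0)=\mathbf 1[i=m]/\pi_m$. The solution is nonnegative, because the off-diagonal entries of $Q$ are nonpositive. Its mass $\sum_i\pi_iy_i$ starts at one and has derivative $-\sum_i\omega_iy_i$. Diagonalizing $\Pi^{-1/2}Q\Pi^{-1/2}$ gives

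$$Q^{-1}=2\int_0^\infty\sum_m\pi_m\,y^m(y^m)^\top dt.\tag{15}$$

Integrating the hypothesis over the level sets of $y$ gives

$$\Big\|\sum_iy_iv_i\Big\|\le A+B,\qquad A=b_0\sum_iy_i,\quad B=\sum_{i<j}b_{ij}|y_i-y_j|.$$

Since the mass is at most one, Cauchy–Schwarz gives $A^2\le\frac{2Y}\vartheta\sum_i\omega_iy_i$. Hence $\int A^2dt\le2Y/\vartheta$.

Put $J=\sum_{i<j}\omega_{ij}(y_i-y_j)\ln\frac{1+y_i}{1+y_j}$. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz also gives

$$B^2\le J\sum_{i<j}b_{ij}\|x_i-x_j\|\Big(1+\frac{y_i+y_j}2\Big)\le3XJ.$$

The nonnegative quantity $\sum_i\pi_i[(1+y_i)\ln(1+y_i)-y_i]$ has derivative at most $-J$ and initial value at most $\ln(1+1/\pi_m)$. By Jensen's inequality, the $\pi$-average of $\int J\,dt$ over $m$ is at most $\ell$. Substituting into (15),

$$\sum_{i,j}(Q^{-1})_{ij}\langle v_i,v_j\rangle\le8Y/\vartheta+12\ell X=12\ell(X+\vartheta Y).$$

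Finally, $\sum_{i,j}Q_{ij}\langle x_i,x_j\rangle=X+\vartheta Y$. One more application of Cauchy–Schwarz proves (14).

**Step 2.** Let $z$ attain $\epsilon^*=\epsilon_D^*(I)$, and put $v_i=\nabla f_i(z_i)$. For connected $S$, smoothness and (3) give

$$\Big\|\sum_{i\in S}v_i\Big\|\le L\epsilon^*|S|+LDa(\partial S).$$

Summing over components extends this bound to all $S$. Apply (13), and put $\gamma=\sqrt{12\ell}\,LD$. For $i\in\mathcal R$, we obtain

$$\nabla f_i(\tilde x^*_{\mathcal R})=\sum_{j\in\mathcal R}s_{ij}+e_i,\qquad\|s_{ij}\|\le\gamma a_{ij},\tag{16}$$

where $\|e_i\|\le L\|z_i-\tilde x^*_{\mathcal R}\|+\sqrt8L\epsilon^*+\gamma\sum_{j\notin\mathcal R}a_{ij}$. Using (3) for $\mathcal R$,

$$\Gamma:=\sum_{i\in\mathcal R}\|e_i\|+\lambda\beta\le L\big[(1+\sqrt8)\epsilon^*|\mathcal R|+(1+\sqrt{12\ell}+4\ell)D\beta\big].\tag{17}$$

**Step 3.** Define $\nu\in(1,2)$ by $1/\nu=1-1/(2\ell)$. For $0<\tau\le2$, let

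$$U(y)=\Big(\sum_{i\in\mathcal R}(\|y_i\|^2+\tau^2)^{\nu/2}\Big)^{1/\nu},\qquad w_i=\nabla_iU=U^{1-\nu}\varphi(y_i),$$

where $\varphi(x)=(\|x\|^2+\tau^2)^{\nu/2-1}x$. The function $U$ is convex, $\|w_i\|\le1$, and its gradient is $(C/\tau)$-Lipschitz. Here and below, $C$ is independent of $k$, $\tau$ and the attack. Hölder's inequality gives $\sum_i\|y_i\|\le\sqrt e\,U(y)$.

At each point, the Jacobian $P$ of $\varphi$ is symmetric, with eigenvalues in $[(\nu-1)\chi,\chi]$ for some $\chi>0$. Thus $(\chi-P)(P-(\nu-1)\chi)\succeq0$, and every vector $x$ satisfies

$$\nu\chi\langle x,Px\rangle\ge\|Px\|^2+(\nu-1)\chi^2\|x\|^2\ge2\sqrt{\nu-1}\,\chi\|x\|\|Px\|.$$

We have $2\sqrt{\nu-1}/\nu\ge\ell^{-1/2}$ and $\lambda\ell^{-1/2}\ge\gamma$. Integrating along the segment from $y_j$ to $y_i$ gives

$$\lambda\langle u(y_i-y_j),w_i-w_j\rangle\ge\gamma\|w_i-w_j\|.\tag{18}$$

Now let $y_i^k=x_i^k-\tilde x^*_{\mathcal R}$. The penalty terms in (2) are bounded, so

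$$\mathbb E\|y^{k+1}\|^2\le\big(1-\mu\alpha^k+C(\alpha^k)^2\big)\mathbb E\|y^k\|^2+C\alpha^k.$$

The iterates and the update directions therefore have bounded second moments.

Each $w_i$ is a positive multiple of $y_i$. Strong convexity of $f_i$ and convexity of $U$ give

$$\sum_i\langle w_i,\nabla f_i(x_i)-\nabla f_i(\tilde x^*_{\mathcal R})\rangle\ge\mu\sum_i\langle w_i,y_i\rangle\ge\mu\big(U(y)-U(0)\big).$$

Set $\psi_{ij}=\gamma\|w_i-w_j\|$ for a pair of regular agents. Set $\psi_{ij}=-\lambda\|w_i\|$ when $i$ is regular and $j$ is Byzantine. Write $U_k=\mathbb EU(y^k)$. The last display, (16), (18) and smoothness of $U$ yield

$$U_{k+1}\le(1-\mu\alpha^k)U_k+\alpha^k\Big(\Gamma+\mu U(0)-\sum_{(i,j)}(\zeta_{ij}^k-a_{ij})\,\mathbb E\psi_{ij}(y^k)\Big)+\frac{C(\alpha^k)^2}\tau.$$

Multiply by $k(k+1)$ and sum over $k\le K$. The terms in $U_k$ telescope. The sequence $k\,\mathbb E\psi_{ij}(y^k)$ has increments of size at most $C/\tau$, so summation by parts gives

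$$U_{K+1}\le\frac\Gamma\mu+n\tau+\frac{C(1+\max_{k\le K}\Delta_k)}{\tau K}.$$

Choose $\tau^2=(1+\max_{k\le K}\Delta_k)/K$. Since $\sqrt e(1+\sqrt8)<7$ and $\sqrt e(1+\sqrt{12\ell}+4\ell)<14\ell$, the bound (17) proves (i).

**Step 4.** We construct the instance for (ii). Let $d\ge12$ be even. For $\sigma\in\{\pm1\}^d$, define the unit vector

$$\theta_\sigma=\tbinom d2^{-1/2}(\sigma_s\sigma_t)_{s<t}.$$

Write $\sigma'\sim\sigma$ if they differ in exactly one coordinate, and put $c=1-4/d$. Then $\langle\theta_\sigma,\theta_{\sigma'}\rangle=c$ whenever $\sigma'\sim\sigma$, and $\sum_{\sigma'\sim\sigma}\theta_{\sigma'}=dc\,\theta_\sigma$.

Create a hub $(j,\sigma)$ for each layer $0\le j\le d+1$ and each $\sigma$ with $\prod_s\sigma_s=(-1)^j$. Join $(j,\sigma)$ to $(j+1,\sigma')$ whenever $\sigma'\sim\sigma$. Make each hub the center of a star with $d2^j$ agents in total. Every agent of this star has cost $\frac12\|x-v_i\|^2$, where $v_i=2^{-j}\theta_\sigma$. The number of agents satisfies $n\le2d4^d\le8^d$.

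We claim that $\|\sum_{i\in S}v_i\|\le a(\partial S)$ for all $S$. Moving a leaf to the side of its hub lowers the cut by one and changes the sum by at most one. We may therefore assume that $S$ is a union of stars.

Consider two consecutive layers. The edges between them that flip coordinate $s$ form a perfect matching. Let $P_s$ be the number of these edges cut by $S$. Flipping $s$ or $t$ reverses $\sigma_s\sigma_t$. Hence the sum of $\sigma_s\sigma_t$ over the hubs of $S$ in the two layers has absolute value at most $\min\{P_s,P_t\}\le\sqrt{P_sP_t}$. The two layers thus contribute a vector of norm at most

$$d\Big(\tbinom d2^{-1}\sum_{s<t}P_sP_t\Big)^{1/2}\le\sum_sP_s.$$

Pairing the layers as $(0,1),(2,3),\dots$ proves the claim. Taking $z=0$ in (3) shows that $\epsilon_1^*(I)=0$.

**Step 5.** Let $\mathcal R$ consist of the stars in layers $1,\dots,d$. This set is connected, and $\beta=d2^d$. The vectors $v_i$ in two full consecutive layers sum to zero, so $\tilde x^*_{\mathcal R}=0$.

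Suppose first that $\lambda>d/24$. Fix a unit vector $w$, and let each Byzantine neighbor of $i$ send $x_i^k+w$. Summing (2) over $\mathcal R$ shows that $\sum_ix_i^k\to\lambda\beta w$. The total error is therefore asymptotically at least $d\beta/24$.

Suppose now that $\lambda\le d/24$, and put

$$r=1-\frac{12\lambda}{d\sqrt{5-4c}}\ge\frac12.$$

Let each Byzantine hub $i$ always send $rv_i$. Then (2) is the subgradient method for a strongly convex function, namely the penalized objective with the Byzantine values held fixed. We check that $x_i=rv_i$ is its minimizer. At a regular hub $(j,\sigma)$, the edges to the two adjacent layers contribute

$$\lambda d\,\frac{(2-c)+(1-2c)}{\sqrt{5-4c}}\,\theta_\sigma=d(1-r)\theta_\sigma.$$

This cancels the total gradient $d(r-1)\theta_\sigma$ of the star. The gradient of each leaf has norm at most $1-r\le\lambda$, so a subgradient on its edge transfers it to the hub. The optimality condition follows.

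The squared distance $E_k$ to this minimizer satisfies $E_{k+1}\le(1-2\alpha^k+C(\alpha^k)^2)E_k+C(\alpha^k)^2$, and so tends to zero. The limiting total error is $rd^22^{d-1}\ge d\beta/4$.

In both cases the total error is asymptotically at least $d\beta/24$. Since $d\ge\frac13\log_2n$, this proves (ii). ∎

## Appendix F. Proof of Theorem 6

**Proof.** Appendices A, C and D apply to arbitrary frequencies $a_{ij}\in[0,1]$. The two modified remainders were obtained in Step 3 of Appendix B and Step 3 of Appendix E. Since $\Delta_k/k\to0$, both its running average and $\max_{k\le K}\Delta_k/K$ tend to zero. ∎
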